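\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title[Mirror descent with long steps]{Mirror descent with long steps:\\ Linear convergence beyond the Legendre exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

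\begin{abstract}
At a boundary solution without strict complementarity, mirror descent with a steep regularizer and bounded step-sizes converges, in general, at a polynomial rate set by the Legendre exponent. We ask whether this is a limitation of the method or of its step-sizes. For possibly non-monotone variational inequalities over polyhedra that satisfy the strong second-order sufficient condition, we show that it is the latter. With entropic regularization, a \emph{single} step of size proportional to $T^2$, placed in the middle of $2T$ constant steps, brings the error from order $1/T$ down to $e^{-cT}$. With Tsallis regularization, a predetermined schedule with $O(\log t)$ long steps gives error $O(e^{-ct})$ at every iteration $t$. Three lower bounds complete the picture. Logarithmically many long steps are needed in the Tsallis case. The best entropic rate without a known horizon is $\exp(-\sqrt t)$, up to constant and logarithmic factors in the exponent. Finally, under Lipschitz continuity and one-point second-order sufficiency alone, no step-sizes improve on the Legendre rate.
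\end{abstract}

\maketitle

\section{Introduction}

Mirror descent \cite{NY83,BT03} replaces the Euclidean projection by a proximal step adapted to the feasible region. The regularizers that are most useful for this purpose, such as the negative entropy, are steep at the boundary, and steepness slows the iterates as they approach it. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM24} measured this effect for the variational inequality
\begin{equation}\tag{VI}\label{eq:VI}
\text{find } x^*\in\X \text{ such that } \ip{g(x^*)}{x-x^*}\ge0 \text{ for all } x\in\X.
\end{equation}
Near a second-order sufficient solution, the Bregman divergence decays linearly if the \emph{Legendre exponent} $\beta$ of the regularizer is zero, and as $O(t^{1-1/\beta})$ if $0<\beta<1$. Convergence is faster along \emph{sharp} constraints, which have a positive multiplier. However, one \emph{flat} constraint, active with multiplier zero, can make the polynomial bound tight.

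All of this concerns bounded step-sizes, and there is a good reason for that restriction. The coordinates of $x^*$ that lie away from the boundary are stable only under short steps. The flat coordinates, on the other hand, barely move unless the steps are long. Can one sequence of scalar step-sizes serve both?

\para{Our contributions}
We answer this question on polyhedra for the entropic regularizer ($\beta=1/2$) and the Tsallis regularizers ($1/2<\beta<1$). Our schedules are fixed in advance. They use no function values, line search or identification of active constraints, and each works for a whole neighborhood of vector fields.

First, \emph{one long step makes every direction behave as if it were sharp} (Theorem~\ref{thm:one}). For the entropy, the step-sizes $\gamma,\dots,\gamma,\alpha T^2,\gamma,\dots,\gamma$ give $\nm{x_{2T}-x^*}=O(e^{-cT})$, with no complementarity or primal nondegeneracy assumption. Second, for Tsallis regularizers, repeating this step gives a \emph{linear rate at every iteration}, whatever the Legendre exponent (Theorem~\ref{thm:any}). Third, we prove lower bounds on the number of long steps, on horizon-free entropic schedules, and in the absence of our regularity hypothesis (Theorem~\ref{thm:lower}). As Table~\ref{tab} shows, the entropy needs the fewest long steps when the horizon is known. When the horizon is unknown, it is the only regularizer of the family that cannot converge linearly.

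The closest antecedent, apart from \cite{AIMM24}, is the work of Davis, Drusvyatskiy and Jiang \cite{DDJ24}; see also \cite{DD26}. They alternate short gradient steps with long Polyak steps and reach accuracy $\eps$ in $O(\log^2(1/\eps))$ iterations for unconstrained minimization under quartic growth. We borrow their idea of using short steps to return to a slow manifold before each long step. In our setting there is no objective function, and each of our longest steps gains far more than a constant factor, which removes the second logarithm. For entropic mirror descent, linear rates are known under strict complementarity \cite{AIMM24,CS26} and, with Polyak-type steps on linear systems, at solutions with positive coordinates \cite{MP25}. These results do not cover flat constraints. Predetermined long steps also accelerate Euclidean gradient descent \cite{You53,AP25}, and the price of an unknown horizon in that setting is studied in \cite{TFZH26,JH26}. We know of no earlier linear rate for entropic or Tsallis mirror descent in the presence of both flat constraints and interior coordinates.

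\section{Problem setup and preliminaries}

Norms are Euclidean unless indicated otherwise. We take $\X=\{x\in\R^n_+:Ax=b\}$ and assume that $\X$ contains a \emph{positive} point, that is, one with all coordinates positive. We fix a solution $x^*$ of \eqref{eq:VI} whose active set $\A=\{i:x_i^*=0\}$ is nonempty, and we write $V=\ker A$.

\subsection{Blanket assumptions}
Our first hypothesis is the one made in \cite{AIMM24}.

\begin{assumption}\label{a1}
The field $g\colon\X\to\R^n$ is $L$-Lipschitz, and there are $\mu>0$ and a bounded convex neighborhood $\mathcal B$ of $x^*$ in $\X$ such that
\begin{equation}\tag{SOS}\label{eq:SOS}
\ip{g(x)-g(x^*)}{x-x^*}\ge\mu\nm{x-x^*}^2\quad\text{for all }x\in\mathcal B.
\end{equation}
\end{assumption}

The second is a form of Robinson's strong second-order sufficient condition \cite{Rob80}.

\begin{assumption}\label{a2}
The field $g$ is $C^1$ near $x^*$, and its Jacobian $J$ at $x^*$ satisfies $\ip{Jd}{d}>0$ for all $d\neq0$ in the linear span of the critical cone $\{d\in V:d_\A\ge0,\ \ip{g(x^*)}{d}=0\}$.
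\end{assumption}

Both hold for every Lipschitz field that is $C^1$ and strongly monotone near $x^*$. The matrix $J$ need not be symmetric.

\subsection{Mirror descent and step-size schedules}
Fix $p\in[0,1)$ and let $h(x)=\sum_i\theta(x_i)$, where
\[
\theta(s)=s\log s-s\quad(p=0),\qquad\theta(s)=-\frac{s^{1-p}}{p(1-p)}\quad(0<p<1).
\]
Thus $\theta'(s)$ is $\log s$ or $-s^{-p}/p$, and $\theta''(s)=s^{-1-p}$. We apply $\theta'$ to vectors coordinatewise. The Bregman divergence is $D(x',x)=h(x')-h(x)-\ip{\nabla h(x)}{x'-x}$. Each $i\in\A$ contributes $x_i^{1-p}/(1-p)$ to $D(x^*,x)$, so $D(x^*,x)\le C\nm{x-x^*}^{2(1-\beta)}$ near $x^*$, with Legendre exponent $\beta=(1+p)/2$. We also write
\[
\omega(\tau)=(\theta')^{-1}(-\tau),\qquad\text{that is,}\quad\omega(\tau)=e^{-\tau}\ \text{ or }\ \omega(\tau)=(p\tau)^{-1/p}.
\]

Mirror descent starts at a positive $x_1\in\X$ and lets $x_{t+1}$ minimize $\gamma_t\ip{g(x_t)}{\cdot}+D(\cdot,x_t)$ over $\X$. Equivalently, $x_{t+1}$ is the positive point of $\X$, if there is one, such that
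\begin{equation}\tag{MD}\label{eq:MD}
\nabla h(x_{t+1})-\nabla h(x_t)+\gamma_tg(x_t)\in V^\perp.
\end{equation}
Let $\kappa$ be the modulus of strong convexity of $h$ on $\mathcal B$. We fix $0<\gamma\le\kappa\mu/(8L^2)$ and call a step of size $\gamma$ \emph{short}.

A schedule tailored to a single field could encode its entire trajectory. To exclude this, we ask that one schedule work for all fields in
\[
\G_\delta=\{\tilde g:\ \tilde g(x^*)=g(x^*)\text{ and }\tilde g-g\text{ is }\delta\text{-Lipschitz}\}
\]
for some $\delta>0$. If $\delta\le\mu/2$, these fields satisfy Assumption~\ref{a1} with constants $2L$ and $\mu/2$.

\section{Motivating examples}

\begin{example}[One flat coordinate]\label{ex:flat}
For $\X=\R_+$ and $g(x)=x$, the method reads $\theta'(x_{t+1})=\theta'(x_t)-\gamma_tx_t$. Short steps give
\begin{equation}\label{eq:st}
x_t\sim s_t:=((1+p)\gamma t)^{-1/(1+p)},
\end{equation}
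as in \cite[\S3]{AIMM24}. Here nothing prevents us from taking arbitrarily long steps.
\end{example}

\begin{example}[An interior coordinate]
Let $p=0$, $\X=\R_+^2$ and $x^*=(1,0)$. In the variables $w=\log x_1$ and $v=x_2$, take $g=(w+v,v)$ near $x^*$. Steps that stay above $2$ are now unstable. Under short steps, $v_t\sim1/(\gamma t)$, while the first component $\rho=w+v$ of the field obeys $\rho_{t+1}=(1-\gamma)\rho_t+v_{t+1}-v_t$. Hence $\rho_t\sim-1/(\gamma t)^2$, a full order smaller than $v_t$. A step of size $\alpha T^2$ at time $T$ therefore multiplies $v$ by $\exp(-(1+o(1))\alpha T/\gamma)$ and moves $w$ by only $O(\alpha)$. Short steps then repair $w$ at a linear rate.
\end{example}

\begin{example}[Competing flat coordinates]\label{ex:two}
Let $\X=\R_+^2$ and $g(x)=(x_1,2x_2-x_1)$. If $x_2<x_1/2$, a very long step sends $x_2$ far away. Such a step is therefore safe only when the flat coordinates are in suitable proportions, and it may itself disturb these proportions. Indeed, a relative error $\delta$ in the field changes the outcome of a very long Tsallis step by a factor of about $(1\pm\delta)^{-1/p}$. For the entropy, the factor is unbounded as the step grows.
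\end{example}

We will see that short steps always bring the flat coordinates into safe proportions. The last observation in Example~\ref{ex:two} decides whether the long step can be repeated cheaply.

\section{One long step}

\subsection{Convergence rate analysis}

\begin{theorem}\label{thm:one}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that $x_1$ is sufficiently close to $x^*$. Then there are $\delta,\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and run \eqref{eq:MD} with
\[
\gamma_T=\alpha T^{1+1/(2\beta)},\qquad\gamma_t=\gamma\quad\text{for }t\ne T.
\]
For all sufficiently large $T$ and all fields in $\G_\delta$, the iterates $x_1,\dots,x_{2T}$ are well defined and
\[
\nm{x_{2T}-x^*}\le\begin{cases}Ce^{-cT}&\text{if }p=0,\\ CT^{-1/p}&\text{if }0<p<1,\end{cases}
\]
where $c,C>0$ depend neither on $T$ nor on the field. If $\X$ is bounded and $\mathcal B=\X$, the conclusion holds for every positive $x_1\in\X$ and every $\alpha>0$.
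\end{theorem}

\begin{remark}
These are the orders that \cite[Theorem~2]{AIMM24} obtains for sharp coordinates. After one long step, they hold for the whole iterate.
\end{remark}

\begin{remark}
For a strongly monotone $C^1$ field on a polytope, no tuning is needed beyond the usual choice of $\gamma$. For instance, multiplicative weights with $\gamma_T=T^2$ has exponentially small error at time $2T$. The constants and the threshold on $T$ do depend on the problem.
\end{remark}

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\toprule
&Short steps&One long step&Long steps for $e^{-cT}$&Unknown horizon\\
\midrule
Entropy ($p=0$)&$t^{-1}$&$e^{-cT}$&$1$&$\exp(-\widetilde\Theta(\sqrt t))$\\
Tsallis ($0<p<1$)&$t^{-1/(1+p)}$&$T^{-1/p}$&$\Theta(\log T)$&$e^{-ct}$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Rates for $\nm{x_t-x^*}$ under Assumptions~\ref{a1} and~\ref{a2}. The notation $\widetilde\Theta$ hides a factor of at most $\sqrt{\log t}$.}
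\label{tab}
\end{table}

\subsection{Local coordinates}
In the proofs of Theorems~\ref{thm:one} and~\ref{thm:any}, $g$ denotes an arbitrary member of $\G_\delta$, while $J$ remains the Jacobian of the reference field. Constants $c,C>0$ may change from line to line and are uniform in $g$ and in small $\delta$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in $g$, by taking $\delta$ small and the points concerned close to $x^*$ (or the time large). For example,
\begin{equation}\label{eq:diff}
g(x')-g(x)=J(x'-x)+o(1)\nm{x'-x}.
\end{equation}

Let $V_0=\{d\in V:d_\A=0\}$ and let $P$ be the orthogonal projection onto $V_0$. Set
\[
W=\{d_\A:d\in V\},\qquad K=W\cap\R_+^\A.
\]
The cone $K$ is pointed and polyhedral. Let $\Xi$ be the finite set of its extreme generators, normalized by $\nm{\xi}_1=1$. By the KKT conditions, there is $\nu\in\R_+^\A$ with $\ip{g(x^*)}{d}=\ip{\nu}{d_\A}$ for all $d\in V$. We call $\xi\in\Xi$ \emph{sharp} if $\ip\nu\xi>0$ and \emph{flat} otherwise, and we put $K_0=\{v\in K:\ip\nu v=0\}$.

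By \eqref{eq:SOS}, the map $J_0=PJ|_{V_0}$ satisfies $\ip{J_0d}{d}\ge\mu\nm d^2$ on $V_0$. Hence there is a unique linear map $R\colon W\to V$ with $(Rv)_\A=v$ and $PJRv=0$. Define the Schur complement $S\colon W\to W$ by $\ip{Sv}{v'}=\ip{JRv}{Rv'}$. Assumption~\ref{a2} gives $\mu_0>0$ such that
\begin{equation}\label{eq:S}
\ip{Sv}{v}\ge\mu_0\nm v^2\quad\text{for all }v\in K_0-K_0.
\end{equation}
Every $x\in\X$ can be written uniquely as $x=x^*+Rv+u$, with $v=x_\A\in K$ and $u\in V_0$.

For dual coordinates, let $y_i^*=\theta'(x_i^*)$ for $i\notin\A$ and $y_i^*=0$ for $i\in\A$. Given $y\in\R^n$, set
\[
w=P(y-y^*),\qquad\tau_\xi=\ip{y^*-y}{R\xi},\qquad\tau=\min_{\xi\in\Xi}\tau_\xi.
\]
These depend only on $y$ modulo $V^\perp$, and we attach them to a point $x$ by taking $y=\nabla h(x)$. We call $\tau_\xi$ the \emph{depth} along $\xi$ and $\rho=Pg(x)$ the \emph{residual}. A step of size $\Gamma$ from $x$ acts exactly by
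\begin{equation}\label{eq:dual}
w^+=w-\Gamma\rho,\qquad\tau_\xi^+=\tau_\xi+\Gamma\ip{g(x)}{R\xi}.
\end{equation}

The vector $w$ involves only the inactive coordinates. It is thus smooth near $x^*$ and, like $\rho$, vanishes at $x^*$. Let $H\succeq\kappa I$ be the compression to $V_0$ of the diagonal matrix with entries $\theta''(x_i^*)$, $i\notin\A$. The increments between two points near $x^*$ satisfy
\[
\Delta w=H\Delta u+O(\nm{\Delta v})+o(1)\nm{\Delta x},\qquad\Delta\rho=J_0\Delta u+o(1)\nm{\Delta x},
\]
the latter by \eqref{eq:diff}. Consequently,
\begin{gather}
\nm{\Delta x}\le C(\nm{\Delta w}+\nm{\Delta v}),\qquad\Delta\rho=J_0H^{-1}\Delta w+o(1)\nm{\Delta w}+O(\nm{\Delta v}),\label{eq:lin}\\
\nm{x-x^*}\le C(\nm\rho+\nm v),\qquad g(x)=g(x^*)+JRv+O(\nm\rho)+o(1)\nm v.\label{eq:exp}
\end{gather}
Finally, for positive $x$ near $x^*$,
\begin{equation}\label{eq:depth}
\tau_\xi=-\ip{\theta'(v)}{\xi}+O(\nm{x-x^*})\ge-\theta'(\nm v)-o(1).
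\end{equation}

The next two lemmas are proved in Appendix~\ref{app}. The first converts dual information into primal bounds. Together with \eqref{eq:dual} and \eqref{eq:depth}, it shows that a short step from a point near $x^*$ is well defined and lands near $x^*$.

\begin{lemma}\label{lem:chart}
If $y$ has $\nm w$ small enough and $\tau$ large enough, there is a unique positive $x\in\X$ with $\nabla h(x)-y\in V^\perp$. It satisfies
\[
\nm v\le C\omega(\tau),\qquad\ip\nu v\le C\sum_{\xi\text{ sharp}}\omega(\tau_\xi),\qquad\nm{x-x^*}\le C(\nm w+\nm v).
\]
\end{lemma}

\begin{lemma}\label{lem:short}
There are a norm $|\cdot|$ on $V_0$ and $\lambda\in(0,1)$ such that, for small $\delta$, a short step from $x$ near $x^*$ satisfies
\[
|w^+|\le\lambda|w|+C\nm v,\qquad|\rho^+|\le\lambda|\rho|+Cf,\qquad\nm{x^+-x}\le C(\nm\rho+f).
\]
Here $f=m^{2+p}+(m\sigma)^\beta$, with $m=\max\{\nm v,\nm{v^+}\}$ and $\sigma=\max\{\ip\nu v,\ip\nu{v^+}\}$.
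\end{lemma}

It follows that short steps repair the interior coordinates at almost no cost in depth.

\begin{lemma}\label{lem:relax}
There is $c_1>0$ with the following property. Take $N\ge1$ short steps from a point $x_0$ with $\nm w\le r$ and $\omega(\tau)\le\eps$, where $r+N\eps\le c_1$. Then no depth falls more than $1$ below its initial value, and
\[
\nm{v_j}\le C\eps,\qquad\nm{x_j-x^*}\le C(\lambda^jr+\eps)\qquad\text{for }0\le j\le N.
\]
\end{lemma}

\begin{proof}
As long as the claim on depths holds and $w$ is small, Lemma~\ref{lem:chart} gives $\nm{v_j}\le C\eps$. Lemma~\ref{lem:short} then gives $\nm{w_j}\le C(\lambda^jr+\eps)$, and hence the bound on $x_j$. Since $\ip{g(x^*)}{R\xi}\ge0$, equation \eqref{eq:dual} shows that each depth loses at most $C\sum_j\nm{x_j-x^*}\le C(r+N\eps)$ in total. For small $c_1$, this closes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
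We first identify the safe proportions of Example~\ref{ex:two}. Let $\phi(z)=-\sum_{i\in\A}z_i^{1-p}/(1-p)$, a convex function. By \eqref{eq:S}, for small $s>0$, the map sending $z\in K_0$ to the Euclidean proximal point of $s\phi$ over $K_0$ at $z-sSz$ is a contraction. Its fixed point $z^*\in K_0$ satisfies
\begin{equation}\label{eq:profile}
\ip{Sz^*}{z-z^*}+\phi(z)-\phi(z^*)\ge0\quad\text{for all }z\in K_0.
\end{equation}
Taking $z=z^*+\xi$ shows that $\ip{Sz^*}{\xi}>0$ for every flat $\xi$.

For positive $z\in K$, let $E(z)$ be the Bregman divergence $D(z^*,z)$ computed in $\R^\A$, namely
\begin{equation}\label{eq:E}
E(z)=\textstyle\sum_i\theta(z_i^*)-\phi(z)-\ip{\theta'(z)}{z^*}.
\end{equation}
Its sublevel sets are bounded, and $E(z)\to0$ if and only if $z\to z^*$. We can therefore fix $E_0,c_*>0$ such that $E(z)\le E_0$ implies $\ip{Sz}{\xi}\ge2c_*$ for all flat $\xi$. By \eqref{eq:exp}, for small $\eps$ and $\delta$,
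\begin{equation}\label{eq:align}
E(v/\eps)\le E_0\ \text{ and }\ \nm\rho=o(1)\eps\quad\Longrightarrow\quad\ip{g(x)}{R\xi}\ge c_*\eps\ \text{ for all }\xi\in\Xi.
\end{equation}
At such a point, a step of any size increases every depth.

To reach such a point, we compare $v$ with the scalar recursion of Example~\ref{ex:flat}. We say that positive vectors $z,z_+\in K$ are related by a \emph{reduced step} of length $\eta>0$ if, for some $\eps,\eps_+,a>0$ and some vector $\zeta$,
\begin{equation}\label{eq:red}
\theta'(\eps_+)=\theta'(\eps)-\eta\eps^{-p},\qquad\theta'(\eps_+z_+)-\theta'(\eps z)+\eta\eps^{-p}(a\nu+Sz+\zeta)\in W^\perp.
\end{equation}
The first equation gives $\eps_+=e^{-\eta}\eps$ if $p=0$, and $\eps_+^{-p}=(1+p\eta)\eps^{-p}$ otherwise. In both cases, the second becomes
\begin{equation}\label{eq:red2}
\theta'(z_+)-\theta'(z)+\eta\big(a\nu+Sz+\zeta+\nabla\phi(z_+)\big)\in W^\perp.
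\end{equation}

\begin{lemma}\label{lem:cal}
There is $c_2>0$ with the following property. Consider a reduced step with $\nm z,\nm{z_+}\le M$. If $\eta$, $1/a$ and $\nm\zeta$ are below a threshold that depends only on $M$ and the problem, then
\[
E(z_+)\le\max\{E_0,\ E(z)-c_2\eta\}.
\]
\end{lemma}

\begin{proof}
The three-point identity reads
\[
E(z_+)=E(z)-D(z_+,z)+\ip{\theta'(z_+)-\theta'(z)}{z_+-z^*}.
\]
Put $F(z)=\ip{Sz}{z-z^*}+\phi(z)-\phi(z^*)$. By \eqref{eq:red2} and the convexity of $\phi$,
\[
E(z_+)\le E(z)-D(z_+,z)-\eta\big[a\ip\nu{z_+}+F(z_+)\big]+\eta\ip{S(z_+-z)-\zeta}{z_+-z^*}.
\]
On $K_0$ we have $F(z)\ge\mu_0\nm{z-z^*}^2$, by \eqref{eq:S} and \eqref{eq:profile}, and on $K\setminus K_0$ we have $\ip\nu z>0$. By compactness, the bracket is therefore at least $\mu_0\nm{z_+-z^*}^2$ minus a quantity that vanishes as $a\to\infty$. Moreover, $D(z_+,z)\ge\nm{z_+-z}^2/(2M^{1+p})$. If $\eta\nm S^2M^{1+p}\le\mu_0$, Young's inequality yields
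\[
E(z_+)\le E(z)-\eta\big(\tfrac12\mu_0\nm{z_+-z^*}^2-\iota\big),
\]
where $\iota\to0$ as $a\to\infty$ and $\zeta\to0$. Finally, $E(z_+)>E_0$ forces $\nm{z_+-z^*}\ge c$.
\end{proof}

We can now describe the state reached by short steps, in terms of the scale $s_t$ of \eqref{eq:st}.

\begin{proposition}\label{prop:short}
Let $x_1$ be as in Theorem~\ref{thm:one}, let $\delta$ be small, and let all steps be short. Then, for all large $t$, uniformly over $\G_\delta$,
\[
\nm{x_t-x^*}\le Cs_t,\qquad\nm{\rho_t}\le Cs_t^{2+p},\qquad E(v_t/s_t)\le E_0.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Descent.} This step follows \cite{AIMM24}. If $x_t,x_{t+1}\in\mathcal B$, then
\[
\ip{g(x_t)}{x_{t+1}-x^*}\ge\tfrac\mu2\nm{x_{t+1}-x^*}^2-2L\nm{x_{t+1}-x_t}\nm{x_{t+1}-x^*}.
\]
Write $D_t=D(x^*,x_t)$. The three-point identity, Young's inequality and the choice of $\gamma$ give
\begin{equation}\label{eq:descent}
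D_{t+1}=D_t-\gamma\ip{g(x_t)}{x_{t+1}-x^*}-D(x_{t+1},x_t)\le D_t-\tfrac{\gamma\mu}{4}\nm{x_{t+1}-x^*}^2.
\end{equation}
If $D_1$ is small, Lemma~\ref{lem:chart} and induction keep the iterates in $\mathcal B$. If $\mathcal B=\X$, this is automatic. On the set $\{D(x^*,\cdot)\le D_1\}$, the inactive coordinates stay in a compact subset of $(0,\infty)$, so $D_t\le C\nm{x_t-x^*}^{1-p}$. Thus $D_{t+1}+cD_{t+1}^{2/(1-p)}\le D_t$, and induction gives $D_t\le Cs_t^{1-p}$. In particular, $x_t\to x^*$ and $\nm{v_t}\le Cs_t$.

\emph{Step 2: The residual.} By \eqref{eq:dual}, every sharp depth is eventually at least $ct$, so $\ip\nu{v_t}\le C\omega(ct)$ by Lemma~\ref{lem:chart}. If $p=0$, this is exponentially small. If $p>0$, it is $O(s_t^{1+1/p})$, and $\beta(2+1/p)\ge2+p$. In both cases $f\le Cs_t^{2+p}$ in Lemma~\ref{lem:short}. Hence $\nm{\rho_t}$ and $\nm{x_{t+1}-x_t}$ are $O(s_t^{2+p})$, and \eqref{eq:exp} gives $\nm{x_t-x^*}\le Cs_t$.

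\emph{Step 3: Proportions.} Put $z_t=v_t/s_t$. Pair \eqref{eq:MD} with $Rd$ for $d\in W$. The inactive coordinates of $\nabla h$ contribute $O(s_t^{2+p})\nm d$, so \eqref{eq:exp} yields
\[
\theta'(v_{t+1})-\theta'(v_t)+\gamma\nu+\gamma s_t(Sz_t+o(1))\in W^\perp.
\]
Define $\eta_t$ by $\theta'(s_{t+1})=\theta'(s_t)-\eta_ts_t^{-p}$. Then $\eta_ts_t^{-p}\sim\gamma s_t$ and $\eta_t\sim1/((1+p)t)$. So $z_t$ and $z_{t+1}$ are related by a reduced step with $a\sim1/s_t$ and $\zeta=o(1)$, and Lemma~\ref{lem:cal} applies from some time $t_1$ on. All depths at time $t_1$ are $O(t_1)$, so $E(z_{t_1})$ is bounded uniformly over $\G_\delta$, by \eqref{eq:depth} and \eqref{eq:E}. Since $\sum_t\eta_t=\infty$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We have $\gamma_T\asymp\alpha s_T^{-2-p}$. By Proposition~\ref{prop:short}, \eqref{eq:align} and \eqref{eq:dual}, the long step leads to dual coordinates with
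\[
\nm{w_{T+1}}\le C(s_T+\alpha),\qquad\tau_{T+1}\ge c_*\gamma_Ts_T\ge c\alpha T.
\]
Because $p<1$, we have $T\omega(c\alpha T)\to0$. For small $\alpha$ and large $T$, Lemmas~\ref{lem:chart} and~\ref{lem:relax} therefore apply, and they give $\nm{x_{2T}-x^*}\le C(\lambda^T+\omega(c\alpha T))$.

Now let $\X=\mathcal B$ be bounded and let $\alpha>0$ be arbitrary. All steps are then well defined, and the bound on $\tau_{T+1}$ still holds. By \eqref{eq:align}, $\ip{g(x_T)}{Rv_{T+1}}\ge0$, so the three-point identity gives
\[
D_{T+1}\le D_T-\gamma_T\ip{\rho_T}{u_{T+1}}\le D_T+C\alpha.
\]
By \eqref{eq:descent}, after a number of short steps that is bounded independently of $T$, some iterate has $\nm w\le c_1/2$. These steps cost $O(1)$ in depth, and Lemma~\ref{lem:relax} finishes the proof as before.
\end{proof}

\section{Finer results for an unknown horizon}

\subsection{Convergence rate analysis}
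To repeat the long step, we must restore the proportions of the flat coordinates each time. Short steps would take far too long, so we use steps of intermediate size, timed by the scalar recursion of Example~\ref{ex:flat}.

Fix $\eta\in(0,1)$ and integers $k\ge2$, $N\ge1$ and $T_0$. Use short steps for $t<T_0$, and set $\eps_0=s_{T_0}$. For $j=0,1,\dots$, define
\begin{equation}\label{eq:sched}
\eta_j=\begin{cases}\eps_j^{-1/2}&\text{if }p>0\text{ and }k\mid j,\\ \eta&\text{otherwise,}\end{cases}\qquad\Gamma_j=\frac{\eta_j}{\eps_j^{1+p}},\qquad\theta'(\eps_{j+1})=\theta'(\eps_j)-\Gamma_j\eps_j.
\end{equation}
\emph{Block $j$} consists of one step of size $\Gamma_j$, followed by $N_j=\lceil N\log(1/\eps_{j+1})\rceil$ short steps. We call it a \emph{plunge} in the first case of \eqref{eq:sched} and \emph{ordinary} in the second.

\begin{theorem}\label{thm:any}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that $x_1$ is sufficiently close to $x^*$. Choose, in this order, $\eta$ small, $k$ and $N$ large, $\delta$ small and $T_0$ large. Then, for every field in $\G_\delta$, the iterates are well defined and, for all $t$,
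\[
\nm{x_t-x^*}\le\begin{cases}Ce^{-ct}&\text{if }0<p<1,\\ Ce^{-c\sqrt t}&\text{if }p=0.\end{cases}
\]
If $p>0$, only $O(\log t)$ of the first $t$ steps differ from $\gamma$.
\end{theorem}

\begin{remark}
The bounds include the iterates that immediately follow a long step. For $p>0$, the Legendre exponent affects the constants but not the type of the rate.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:any}}
In this proof, $C$ is independent of $\eta$, $k$ and $N$, whereas $C'$ may depend on them. Terms $o(1)$ refer to small $\delta$ and large $T_0$, uniformly in $j$.

Put $\eps_{-1}=\eps_0$. Let $x$ be the point at the start of block $j$, and let $z_j=v/\eps_j$. We show by induction that
\begin{equation}\label{eq:ind}
\nm{x-x^*}\le\eps_j^{1/2},\qquad\nm\rho\le\eps_j^{1+p}\eps_{j-1}^{3/4},\qquad E(z_j)\le E_1,
\end{equation}
and that $E(z_j)\le E_0$ if block $j$ is a plunge. Here $E_1\ge E_0$ is a constant, specified in Step~3, that does not depend on the parameters. Let $M\ge1$ bound the norm on $\{E\le E_1\}$. Proposition~\ref{prop:short} gives the case $j=0$.

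\para{Step 1: The long step}
By \eqref{eq:exp} and \eqref{eq:ind},
\begin{equation}\label{eq:gblock}
g(x)=g(x^*)+\eps_j(JRz_j+o(1)).
\end{equation}
An ordinary block has $\eps_{j+1}\ge e^{-\eta}\eps_j\ge\eps_j/3$, and every plunge after the first follows an ordinary block. Thus $\eta_j\le2\eps_{j-1}^{-1/2}$ for all $j$. By \eqref{eq:dual}, after the long step,
\[
\nm w\le C\eps_j^{1/2}+\eta_j\eps_{j-1}^{3/4}\le C\eps_{j-1}^{1/4},\qquad\tau_\xi\ge c\Gamma_j\quad\text{for sharp }\xi.
\]
In an ordinary block, \eqref{eq:depth} and \eqref{eq:gblock} bound the new depth by
\[
\tau\ge-\theta'(M\eps_j)-\eta\eps_j^{-p}(\nm SM+2)\ge-\theta'(2M\eps_j),
\]
provided that $\eta(\nm SM+2)\le\theta'(2M)-\theta'(M)$. Hence $\omega(\tau)\le6M\eps_{j+1}$. In a plunge, \eqref{eq:align} gives instead
\[
\tau\ge c_*\Gamma_j\eps_j=c_*\frac{\eta_j}{1+p\eta_j}\,\eps_{j+1}^{-p}\ge\frac{c_*}2\,\eps_{j+1}^{-p},
\]
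so $\omega(\tau)\le C\eps_{j+1}$. In both cases, the step is well defined by Lemma~\ref{lem:chart}.

\para{Step 2: The short steps}
Since $N_j\eps_{j+1}=o(1)$, Lemma~\ref{lem:relax} applies. During the short steps, $\nm v\le CM\eps_{j+1}$, and the factor $M$ can be dropped in a plunge. All iterates of the block satisfy
\begin{equation}\label{eq:err}
\nm{x_t-x^*}\le C'\eps_{j-1}^{1/4},
\end{equation}
and the sum of their distances to $x^*$ is $o(1)$. Choose $N\ge3/\log(1/\lambda)$, so that $\lambda^{N_j}\le\eps_{j+1}^3$. The first part of \eqref{eq:ind} then holds for $j+1$.

By Lemma~\ref{lem:chart}, $\sigma\le C\omega(c\Gamma_j)$ during the short steps. For $p=0$, this is at most $Ce^{-c\eta/\eps_j}$. For $p>0$, we have $\Gamma_j\eps_j\ge\frac\eta2\eps_{j+1}^{-p}$, so $\sigma\le C'\eps_{j+1}\eps_j^{1/p}$, and also $\beta/p\ge1$. In both cases, $f\le C'\eps_{j+1}^{1+p}\eps_j$ in Lemma~\ref{lem:short}. The block therefore ends with
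\[
\nm\rho\le C\lambda^{N_j}+C'\eps_{j+1}^{1+p}\eps_j\le\eps_{j+1}^{1+p}\eps_j^{3/4},
\]
which is the second part of \eqref{eq:ind}.

\para{Step 3: Proportions}
Sum \eqref{eq:MD} over the block and pair the result with $Rd$ for $d\in W$. By \eqref{eq:gblock} and Step~2,
\[
\theta'(\eps_{j+1}z_{j+1})-\theta'(\eps_jz_j)+(\Gamma_j+\gamma N_j)\nu+\Gamma_j\eps_j(Sz_j+o(1))+o(1)\in W^\perp.
\]
As $\Gamma_j\eps_j=\eta_j\eps_j^{-p}\ge\eta$, this is a reduced step of length $\eta_j$, with $a\ge1/\eps_j$ and $\zeta=o(1)$.

In a plunge, $E(z_j)\le E_0$. Pair \eqref{eq:red2} with $z^*$, using $\nabla\phi=p\theta'$ and $\ip\nu{z^*}=0$. This gives
\[
-(1+p\eta_j)\ip{\theta'(z_{j+1})}{z^*}=-\ip{\theta'(z_j)}{z^*}+\eta_j\ip{Sz_j+\zeta}{z^*}\le C(1+\eta_j).
\]
Since also $\nm{z_{j+1}}\le C$, formula \eqref{eq:E} bounds $E(z_{j+1})$ by a constant that is independent of $M$ and of the parameters. We take $E_1\ge E_0$ to be such a constant, with $E_1=E_0$ if $p=0$.

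In an ordinary block, $\nm{z_j},\nm{z_{j+1}}\le CM$. For small $\eta$, Lemma~\ref{lem:cal} gives
\[
E(z_{j+1})\le\max\{E_0,E(z_j)-c_2\eta\}.
\]
If $(k-1)c_2\eta\ge E_1$, then $E\le E_0$ again at the start of the next plunge. This completes the induction.

\para{Step 4: Counting iterations}
Let $\ell_j=\log(1/\eps_j)$. An iteration $t$ in block $j$ satisfies $t\le T_0+\sum_{i\le j}(N\ell_{i+1}+2)$, and its error is at most $C'e^{-\ell_{j-1}/4}$ by \eqref{eq:err}. If $p=0$, then $\ell_j=\ell_0+\eta j$, so $t\le C'\ell_{j-1}^2$. If $p>0$, a plunge gives
\[
\ell_{j+1}=\ell_j+p^{-1}\log(1+pe^{\ell_j/2})\in[\tfrac32\ell_j,C\ell_j].
\]
Thus $\ell_{j+k}\ge\frac32\ell_j$ and $\ell_{j+1}\le C\ell_j$ for all $j$, whence $t\le C'\ell_{j-1}$. Finally, $t\ge N_{j-1}\ge\ell_j$ for $j\ge1$, which gives $j=O(\log t)$. \qed

\section{Lower bounds}

\subsection{The limits of step-size scheduling}
Let $\U=\{x\in\X:\nm{x-x^*}\le1/10\}$. We call a finite or infinite sequence of positive step-sizes \emph{$\delta$-safe} from $x_1$ if, for every field in $\G_\delta$, the iterates are well defined and stay in $\U$. The proofs above show that the schedules of Theorems~\ref{thm:one} and~\ref{thm:any} are safe when $x_1$ is close to $x^*$ and $\alpha$ is small.

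\begin{theorem}\label{thm:lower}
Each of the following statements holds for a suitable problem on an orthant of dimension at most four, and for initial points $x_1$ arbitrarily close to $x^*$.
\begin{enumerate}
\item[(a)] Let $0\le p<1$. The problem satisfies Assumption~\ref{a1}, and there is $c>0$ such that, for every choice of positive step-sizes, $\nm{x_t-x^*}\ge ct^{-1/(2\beta)}$ as long as the iterates remain in $\U$.
\item[(b)] Let $0<p<1$, $\delta>0$ and $0<\gamma\le1$. The problem satisfies Assumptions~\ref{a1} and~\ref{a2}. For all large $T$, every $\delta$-safe sequence $\gamma_1,\dots,\gamma_T\ge\gamma$ with at most $k$ terms larger than $1$ gives
\[
\nm{x_{T+1}-x^*}\ge T^{-(3/p)^{k+1}}.
\]
In particular, an error of $e^{-cT}$ requires $k=\Omega(\log T)$.
\item[(c)] Let $p=0$ and $\delta>0$. The problem satisfies Assumptions~\ref{a1} and~\ref{a2}. For every infinite $\delta$-safe sequence, there is $C$ such that $\nm{x_t-x^*}\ge\exp(-C\sqrt{t\log t})$ for infinitely many $t$.
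\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) allows the step-sizes to be chosen with full knowledge of the problem. So, under the hypotheses of \cite{AIMM24} alone, the Legendre rate of mirror descent is tight for all step-sizes, and Assumption~\ref{a2} cannot simply be dropped. Parts (b) and (c) concern predetermined schedules.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}
In (a) and (c), the first two coordinates of $x^*$ equal $1$, and we use the complex variable
\[
w=(\theta'(x_1)-\theta'(1))+\mathrm i\,(\theta'(x_2)-\theta'(1)),
\]
where the subscripts denote coordinates. Then $w=(x_1-1)+\mathrm i(x_2-1)+O(\nm{x-x^*}^2)$, and $|w|\le1/8$ on $\U$. In these two parts we define the field on $\U$, and extend it to $\X$ by composing with the projection onto $\U$.

\begin{proof}[Proof of (a)]
Let $\X=\R_+^3$, $x^*=(1,1,0)$ and $v=x_3$. Define
\[
g_1+\mathrm ig_2=(\chi+\mathrm i)w,\qquad g_3=v-|w|,\qquad\text{where }\chi=\Big(1-\frac v{2|w|}\Big)_+.
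\]
The map $\chi w$ is a soft-thresholding of $w$, so $g$ is Lipschitz. Condition \eqref{eq:SOS} holds near $x^*$ because
\[
\chi|w|^2+v(v-|w|)\ge|w|^2-\tfrac32v|w|+v^2\ge\tfrac14(|w|^2+v^2).
\]
A step of size $\Gamma$ gives $w^+=(1-\Gamma(\chi+\mathrm i))w$ and $\theta'(v^+)=\theta'(v)-\Gamma(v-|w|)$. In particular,
\[
|w^+|\ge\frac{|w|}{\sqrt{1+\chi^2}},\qquad|w^+|\ge\Gamma|w|,\qquad|w^+|\ge(1-\Gamma\chi)|w|.
\]

We start with $|w|\ge v/2$ and claim that this persists in $\U$. If $|w|\le v$, then $v^+\le v$ and $|w^+|\ge(1-\chi)|w|=v/2$. If $|w|>v$, then $\theta'(v^+)-\theta'(v)\le|w^+|\le1/8$. Since $\theta'(\sqrt2v)-\theta'(v)\ge\log\sqrt2>1/8$, we get $v^+\le\sqrt2v$. Hence $|w^+|\ge v/\sqrt2\ge v^+/2$, which proves the claim.

Now let $\Phi=\theta'(v)+|w|$, and note that $\chi|w|=|w|-v/2$. For $\Gamma\le1$, the third bound on $|w^+|$ gives $\Phi^+-\Phi\ge-\Gamma v/2$. For $\Gamma\ge1$, the second gives
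\[
\Phi^+-\Phi\ge\Gamma(2|w|-v)-|w|\ge|w|-v\ge-v/2.
\]
Define $q\in[v,\sqrt2v]$ by $\theta'(q)=\Phi$. In both cases $\theta'(q^+)\ge\theta'(q)-q/2$. Hence $q^+\ge q\exp(-q^{1+p}/2)$, and $(q^+)^{-1-p}\le q^{-1-p}+2$. It follows that $v_t\ge ct^{-1/(1+p)}$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\X=\R_+^2$, $x^*=(1,0)$ and $g(x)=x-x^*$. The second coordinate $v_t$ is decreasing, and for $t\ge2$,
\[
\gamma v_t\le\gamma_{t-1}v_{t-1}=\theta'(v_{t-1})-\theta'(v_t)\le(v_{t-1}-v_t)v_t^{-2}.
\]
Fix $t$ and add $\psi(v)=\delta(\gamma v_t^3-|v-v_t|)_+$ to the first component of $g$. This function vanishes at $0,v_1,\dots,v_{t-1}$. So the new field belongs to $\G_\delta$, and its trajectory agrees with the original one up to time $t$. At time $t+1$, the values of $\theta'$ at the two first coordinates differ by $\gamma_t\delta\gamma v_t^3$. Safety therefore forces $\gamma_t\le Cv_t^{-3}$.

Let $a_t=v_t^{-p}$, so that $a_{t+1}=a_t+p\gamma_tv_t$. A step of size at most $1$ adds at most $1$ to $a_t$, and any step adds at most $Ca_t^{2/p}$. For large $T$, we have $a_1+T\le T^2$, and $a+Ca^{2/p}+T\le a^{3/p}$ for all $a\ge T^2$. Induction on the number of steps larger than $1$ gives $a_{T+1}\le T^{2(3/p)^k}$, and the claim follows.
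\end{proof}

\begin{proof}[Proof of (c)]
Let $\X=\R_+^4$, $x^*=(1,1,0,0)$ and $(v,v')=(x_3,x_4)$. Define
\[
g_1+\mathrm ig_2=(1+\mathrm i)w,\qquad g_3=v,\qquad g_4=2v'-v.
\]
This field is smooth near $x^*$, with a positive definite Jacobian. Start with $w\ne0$ and $v=v'$. Then $v_t=v_t'=:\eps_t$ for all $t$. Put $\ell_t=\log(1/\eps_t)>2$ and $\eta_t=\gamma_t\eps_t=\ell_{t+1}-\ell_t$. We may assume that $\ell_t\to\infty$, and hence that $\sum_t\gamma_t=\infty$, since otherwise there is nothing to prove. Call $t$ a \emph{jump} if $\eta_t\ge B\log\ell_{t+1}$, where $B\ge2$ is a large constant depending on $\delta$.

\para{Step 1: A budget for long steps}
Define the \emph{cost} of step $t$ to be $\log(1+\gamma_t)$. We have $|1-\gamma_t(1+\mathrm i)|^2\ge(1+\gamma_t)^2/5$, and $w$ stays bounded. Thus the steps before time $T$ cost at most $T+C$ in total. (Long steps are also counted by means of a linear test problem in \cite{TFZH26}.)

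\para{Step 2: A jump creates uncertainty}
Fix a jump $t$, and write $\eta=\eta_t$ and $\ell=\ell_{t+1}$, so that $1\le\eta\le\ell$. Let $\chi\colon\R\to[0,1]$ be a fixed smooth function that equals $1$ on $[-\frac1{200},\frac1{200}]$ and vanishes outside $(-\frac1{100},\frac1{100})$. Replace $g_3$ by
\[
v-a\,v\,\chi(\log(v/\eps_t)),\qquad0\le a\le a_0:=\min\{\tfrac1{20},\ \delta/(1+\nm{\chi'}_\infty)\}.
\]
These fields belong to $\G_\delta$. From now on $v_j,v_j'$ denote the perturbed trajectory, and we put $z_j=v_j/\eps_j$ and $z_j'=v_j'/\eps_j$. Step $j$ changes $\log z$ and $\log z'$ by
\[
\eta_j\big(a\chi z_j-(z_j-1)\big)\qquad\text{and}\qquad\eta_j\big((z_j-1)-2(z_j'-1)\big),
\]
respectively. Both logarithms vanish until $\eps_j<e^{1/100}\eps_t$, and the remaining steps before $t$ satisfy $\sum_j\eta_j\le1/100$. As long as both logarithms are at most $a$ in modulus, each changes by at most $6a\eta_j$. So both are at most $a/16$ in modulus at time $t$. In particular, $\chi=1$ at that time and $|z_t-1|,|z_t'-1|\le a/8$. Consequently,
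\[
\tfrac34a\eta\le\log z_{t+1}\le\tfrac54a\eta,\qquad|\log z_{t+1}'|\le\tfrac12a\eta.
\]
Moreover, $v_{t+1}\le e^{-1/2}\eps_t$ and $v$ decreases, so the perturbation never acts again. By continuity in $a$, for every $\Lambda$ satisfying
\begin{equation}\label{eq:window}
\ell-\tfrac34a_0\eta\le\log\Lambda\le\ell-20,
\end{equation}
some $a$ gives $v_{t+1}=1/\Lambda$. For this value, $a\eta\ge16$, and hence $e^{-2\ell}\le v_{t+1}'\le e^{-4}/\Lambda$.

\para{Step 3: Uncertainty is costly}
Put $\Sigma_r=\gamma_{t+1}+\dots+\gamma_r$, and let $r$ be the first index with $\Sigma_r>\Lambda$. For $t<j\le r$, we have $e^{-1}/\Lambda\le v_j\le1/\Lambda$ and $v_j'\le e^{-3}/\Lambda$, so $v_j-2v_j'\ge1/(4\Lambda)$. Therefore
\[
\log v_{r+1}'\ge-2\ell+\Sigma_r/(4\Lambda).
\]
Safety forces $\Sigma_r\le8\ell\Lambda$. Thus the partial sums, which do not depend on $a$, meet $(\Lambda,8\ell\Lambda]$ for \emph{every} $\Lambda$ in the range \eqref{eq:window}.

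Apply this to
\[
\Lambda_i=e^{\ell-20}(16\ell)^{-i},\qquad1\le i\le I:=\big\lfloor(\tfrac34a_0\eta-20)/\log(16\ell)\big\rfloor.
\]
We obtain times $r_I<\dots<r_1$ with $\Lambda_i<\Sigma_{r_i}\le\Lambda_{i-1}/2$, where $\Lambda_0=e^{\ell-20}$. The steps in $(r_{i+1},r_i]$ sum to at least $\Lambda_I\ge e^{\ell/2}$, so they cost at least $\ell/2$. Every step $j\in(t,r_1]$ has $\eta_j\le e^{-20}$ and is not a jump. If $B$ is large, then $I-1\ge c\eta/\log\ell$. Hence each jump $t$ is followed, before the next jump, by steps of total cost at least $c\,\eta_t\ell_{t+1}/\log\ell_{t+1}$.

\para{Step 4: Accounting}
Let $T$ be a large jump, or any large time if there are only finitely many jumps, and now write $\ell=\ell_T$. The steps $t<T$ with $\ell_{t+1}>\ell/2$ satisfy $\sum_t\eta_t\ge\ell/2$. By Step~3, each jump among them accounts for a cost of at least $c\eta_t\ell/\log\ell$, incurred before $T$ on a time interval of its own. Each of the other steps has $\eta_t\le B\log\ell$ and $\ell_t\ge\ell/3$. By concavity, its own cost is at least
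\[
\log(1+\eta_te^{\ell/3})\ge\frac{\eta_t\,\ell}{3B\log\ell}.
\]
No step is counted more than twice, so Step~1 gives $c\ell^2/\log\ell\le T+C$. Hence $\ell_T\le C\sqrt{T\log T}$ for infinitely many $T$.
\end{proof}

\section{Concluding remarks}

At a strongly second-order sufficient solution, the polynomial rate attached to the Legendre exponent comes from bounding the step-size, and a few long steps remove it. Our guarantees are asymptotic, and the parameters of the horizon-free schedule depend on the problem. We have not treated the two-step methods of \cite{AIMM24}, non-steep kernels or curved domains. The factor $\sqrt{\log t}$ between Theorems~\ref{thm:any} and~\ref{thm:lower}(c) also remains open. Finally, Theorem~\ref{thm:lower}(c) does not cover adaptive step-sizes, and it would be interesting to know whether they give the entropy a linear rate at every iteration.

\appendix
\section{Auxiliary results}\label{app}

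\begin{proof}[Proof of Lemma~\ref{lem:chart}]
Let $F(x)=h(x)-h(x^*)-\ip y{x-x^*}$. Fix a radius $r$ so small that \eqref{eq:lin} and \eqref{eq:depth} apply in the ball of radius $r$ around $x^*$. For $x\in\X$ in this ball, write $v=\sum_\xi a_\xi\xi$ with $a_\xi\ge0$. Then $\ip{y^*-y}{Rv}\ge\tau\nm v_1$, so
\[
F(x)\ge c\sum_{i\notin\A}(x_i-x_i^*)^2+\sum_{i\in\A}\big(\theta(v_i)+\tau v_i\big)-C\nm w\,r.
\]
Now $\inf_{s\ge0}[\theta(s)+(\tau-1)s]\to0$ as $\tau\to\infty$. So, if $\nm w$ is small and $\tau$ is large, $F>0=F(x^*)$ at all points of $\X$ at distance $r$ from $x^*$. The strictly convex function $F$ therefore has a unique minimizer $x$ over $\X$, and it lies inside the ball. Since $\theta'(0^+)=-\infty$ and $\X$ contains a positive point, $x$ is positive. Thus $\nabla h(x)-y\in V^\perp$, and this condition characterizes $x$.

For this $x$, we have $v\ge a_\xi\xi$ coordinatewise. Let $c$ be the smallest nonzero entry of any $\xi\in\Xi$. If $a_\xi>0$, then \eqref{eq:depth} gives
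\[
\theta'(ca_\xi)\le\ip{\theta'(v)}{\xi}\le-\tau_\xi+C.
\]
Hence $a_\xi\le C\omega(\tau_\xi)$, which proves the first two bounds. The third follows from \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $|w|^2=\ip w{H^{-1}w}$. Since $H\succeq\kappa I$ and $\nm{J_0}\le L$,
\[
|(I-\gamma J_0H^{-1})w|^2\le|w|^2-\gamma(2\mu-\gamma L^2/\kappa)\nm{H^{-1}w}^2.
\]
So $I-\gamma J_0H^{-1}$ is a strict contraction, and we take $\lambda<1$ larger than its norm. Applying \eqref{eq:lin} to the pair $(x^*,x)$, with $w^+=w-\gamma\rho$, gives the first bound. Applying it to the pair $(x,x^+)$ gives
\begin{equation}\label{eq:app}
\rho^+=(I-\gamma J_0H^{-1})\rho+o(1)\nm\rho+O(\nm{\Delta v}),\qquad\nm{\Delta x}\le C(\nm\rho+\nm{\Delta v}).
\end{equation}

To estimate $\Delta v$, let $\bar v_i=\max\{v_i,v_i^+\}$ and $q^2=\sum_{i\in\A}(\Delta v_i)^2/\bar v_i^{1+p}$. Then $\nm{\Delta v}\le m^\beta q$. Since $\nu_i\bar v_i\le\sigma$, the Cauchy--Schwarz inequality gives $|\ip\nu{\Delta v}|\le C\sigma^\beta q$. By \eqref{eq:MD}, \eqref{eq:exp} and \eqref{eq:app},
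\begin{align*}
q^2&\le\ip{\nabla h(x^+)-\nabla h(x)}{\Delta x}\\
&=-\gamma\big[\ip\nu{\Delta v}+\ip{g(x)-g(x^*)}{R\Delta v}+\ip\rho{\Delta u}\big]\\
&\le C\big[\sigma^\beta q+(m+\nm\rho)m^\beta q+\nm\rho^2\big].
\end{align*}
Thus $q\le C(\sigma^\beta+m^{1+\beta}+\nm\rho)$. As $1+2\beta=2+p$, we obtain $\nm{\Delta v}\le Cf+o(1)\nm\rho$. Substituting this into \eqref{eq:app} proves the remaining two bounds.
\end{proof}

\end{document}
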